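# ON THE SUPERLINEAR CONVERGENCE OF BFGS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We relate the speed of the BFGS and DFP methods with unit steps in a Hilbert space to the singular values $\sigma_j$ of the initial Hessian error. For positive definite linear equations, the $n$th relative error is at most $C^n$ times the product of the $n$ largest numbers $2^{-i}\sigma_j$ ($i\ge0$, $j\ge1$). For each $n$, some problem attains this bound up to a factor $(2n)^{O(n)}$. For nonlinear problems we assume a Lipschitz Hessian, a nondegenerate minimizer, and linear convergence. Then $p$-summable singular values give $p$-summable error ratios for every $0<p<2$. If the initial operator is the Hessian at the minimizer, the error is $O(\exp(-cn^{\varphi}))$ with $\varphi=(1+\sqrt5)/2$. For BFGS this exponent is optimal.

**Key words.** quasi-Newton methods, BFGS method, DFP method, compact operators, singular values

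**AMS subject classifications.** 65J15, 65K05, 90C53

## 1. Introduction.

The speed of a Krylov subspace method for an operator $I+K$, with $K$ compact, reflects the decay of the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $K$. Winther [11] proved that the errors of the conjugate gradient method satisfy

$$\|e_n\|^{1/n}=O(n^{-1/p})\tag{1.1}$$

whenever $\sum\sigma_j^p<\infty$, $p>0$; see also [8]. Moret [7] derived the same estimate for GMRES from a bound of the form $C^n\sigma_1\cdots\sigma_n$. In quasi-Newton methods, $K$ is the relative error of the initial approximation to the derivative. There, as Moret notes, Griewank [4] had obtained (1.1) only for $p\ge2$. The later explicit rates for BFGS and DFP in [5], [6], [10] have the form $(C/n)^{n/2}$, which is again (1.1) with $p=2$; see [12] for a recent account. Thus it is natural to ask whether these methods profit from faster decay, and what replaces Moret's product.

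We answer both questions for unit steps. Let $\tau_1\ge\tau_2\ge\cdots$ be the numbers $2^{-i}\sigma_j$ ($i\ge0$, $j\ge1$) in decreasing order, and set

$$\Pi_n=\tau_1\tau_2\cdots\tau_n .$$

For positive definite linear equations the relative error is at most $C^n\Pi_n$ (Theorem 1). For each $n$ there is a problem on which it is at least $(2n)^{-Cn}\Pi_n$ (Theorem 3). Hence (1.1) holds for every $p>0$, but Moret's bound fails. For example, if $\sigma_j=2^{-j}$, the worst case has exponent of order $n^{3/2}$, against $n^2$ in his bound.

For nonlinear problems we assume a Lipschitz Hessian and r-linear convergence to a nondegenerate minimizer. Then (1.1) holds for $0<p<2$ as well, and the ratios of successive errors are $p$-summable (Theorem 2). The benefit of faster decay, however, stops at the golden ratio $\varphi$. If $\sigma_j=O(2^{-bj^{\varphi}})$, then $\|e_n\|=O(\exp(-cn^{\varphi}))$. Conversely, even with $K=0$, there is a uniformly convex problem on which BFGS has $\|e_n\|\ge\exp(-Cn^\varphi)$ for infinitely many $n$ (Theorem 4).

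As in [7], the upper bounds come from determinants. Logarithms of determinants serve as potentials for BFGS in [2], [10]. Here we use the characteristic polynomial of the Hessian error along the whole imaginary axis. The lower bounds join together copies of the two-dimensional iteration studied by Powell [9].

## 2. Superlinear convergence results for BFGS and DFP.

Let $H$ be a real separable Hilbert space. We write $vw^T$ for the operator $x\mapsto\langle w,x\rangle v$. Positive definite operators are understood to be self-adjoint, bounded and boundedly invertible. Let $F$ be the gradient of a $C^2$ functional. We assume that $F(u)=0$, that $A=F'(u)$ is positive definite, and that $\|F'(x)-A\|\le L\|x-u\|$ near $u$. The iteration is

$$s_k=-B_k^{-1}F(x_k),\qquad x_{k+1}=x_k+s_k,\qquad y_k=F(x_{k+1})-F(x_k).$$

With $P_k=I-s_ky_k^T/\langle s_k,y_k\rangle$, the updates are

$$B_{k+1}^{-1}=P_kB_k^{-1}P_k^T+\frac{s_ks_k^T}{\langle s_k,y_k\rangle}\quad\text{(BFGS)},\qquad B_{k+1}=P_k^TB_kP_k+\frac{y_ky_k^T}{\langle s_k,y_k\rangle}\quad\text{(DFP)}.$$

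We consider runs in which all $B_k$ are positive definite, and we disregard the trivial case of termination. Both methods are invariant under affine changes of variables, so we take $u=0$ and $A=I$. Errors are thereby measured in the $A$-norm. We write $B_0=I+K$, assume that $K$ is compact, and put $\sigma_j=\sigma_j(K)$.

Let $E_k=I-B_k^{-1}$ for BFGS and $E_k=B_k-I$ for DFP. Set

$$\hat s_k=\frac{s_k}{\|s_k\|},\qquad Q_k=I-\hat s_k\hat s_k^T,\qquad\theta_k=\|E_k\hat s_k\|,\qquad\delta_k=\frac{\|y_k-s_k\|}{\|s_k\|}.$$

We shall use the condition

$$\kappa^{-1}I\le B_k\le\kappa I,\qquad\delta_k\le1/2\qquad\text{for all }k.\tag{2.1}$$

Up to and including Theorem 1, constants depend only on $\kappa$.

LEMMA 1. *Under* (2.1),

$$E_{k+1}=Q_kE_kQ_k+\Delta_k,\qquad\operatorname{rank}\Delta_k\le4,\qquad\|\Delta_k\|\le C\delta_k,\tag{2.2}$$

*and* $\|s_{k+1}\|\le C(\theta_k+\delta_k)\|s_k\|$. *If* $\theta_k>0$, *then*

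$$\|\hat s_{k+1}-E_k\hat s_k/\theta_k\|\le C(\theta_k+\theta_{k+1}+\delta_k/\theta_k).\tag{2.3}$$

*For linear* $F$, (2.1) *holds with any* $\kappa$ *valid for* $B_0$. *If* $x_k\to0$ *r-linearly, it holds from some index on.*

*Proof.* If $y_k=s_k$, both updates reduce to $E_{k+1}=Q_kE_kQ_k$. They are Lipschitz functions of $y_k/\|s_k\|$, and the quadratic form of $\Delta_k$ vanishes on $\{s_k,y_k\}^\perp$. This gives (2.2).

From $B_{k+1}s_{k+1}=B_ks_k-y_k$ we get $E_ks_k=T_ks_{k+1}+O(\delta_k\|s_k\|)$, where $T_k=B_{k+1}$ for DFP and $T_k=B_k^{-1}B_{k+1}$ for BFGS. Since $T_k^{-1}$ is bounded, this bounds $\|s_{k+1}\|$. For DFP, $\|(T_k-I)\hat s_{k+1}\|=\theta_{k+1}$. For BFGS, $\|T_k-I\|\le\kappa\|E_{k+1}-E_k\|\le C(\theta_k+\delta_k)$. Normalizing gives (2.3).

The map $E\mapsto QEQ$ preserves the bounds on $B_k$, which settles the linear case. In general $y_k=J_ks_k$, where $J_k$ is the mean of $F'$ over the step. By invariance, the update preserves bounds $\kappa_k^{-1}J_k\le B\le\kappa_kJ_k$ (compare [10]). Passing from $J_k$ to $J_{k+1}$ multiplies $\kappa_k$ by $1+O(\|J_{k+1}-J_k\|)$. These factors have a finite product. ∎

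For $t>0$, a symmetric matrix $E$ and a unit vector $s$, put $g(E,s)=s^T(I+iE/t)^{-1}s$ and $Q=I-ss^T$. Then $0<|g|\le1$, and Cramer's rule gives

$$\det(I+iQEQ/t)=g(E,s)\det(I+iE/t).\tag{2.4}$$

LEMMA 2. *If* $\theta=\|Es\|>0$ *and* $v=Es/\theta$, *then*

$$|g(E,s)\,g(QEQ,v)|\le\tfrac14+4t/\theta .$$

*Proof.* Let $R=(I+iE/t)^{-1}$, $g=g(E,s)$ and $c=\langle s,v\rangle$. Then $\|R\|\le1$ and $\|Rv\|\le t/\theta$. The inverse of $I+iQEQ/t$ is $ss^T+R-Rss^TR/g$. Hence

$$|g\cdot g(QEQ,v)|=|gc^2+g\,v^TRv-(s^TRv)^2|\le|g|c^2+2t/\theta .$$

Write $s=cv+w$, where $\|w\|^2=1-c^2$. Then $g=w^TRw+c(s+w)^TRv$, so $|g|\le1-c^2+2t/\theta$. Finally, $c^2(1-c^2)\le1/4$. ∎

LEMMA 3. *Under* (2.1), *for all* $n$ *and* $t>0$,

$$\log2\sum_{\substack{k<n\\ \theta_k>t}}\Big[1-C\Big(\frac t{\theta_k}+\theta_k+\theta_{k+1}\Big)\Big]_+\le\frac12\sum_{j\le2n+2}\log\Big(1+\frac{\sigma_j(E_0)^2}{t^2}\Big)+C\sum_{k\le n}\log\Big(1+\frac{\delta_k}t\Big).\tag{2.5}$$

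*Proof.* Compress all operators to the span of the vectors $s_k$ and $E_ks_k$, $k\le n$. This preserves (2.2) and (2.3) and does not increase singular values. Put $g_k=g(E_k,\hat s_k)$.

Adding $\Delta_k$ multiplies the modulus of the determinant in (2.4) by at most $(1+C\delta_k/t)^4$. All these determinants have modulus at least one. Therefore $-\sum_{k\le n}\log|g_k|$ is bounded by the right-hand side of (2.5).

If $\theta_k>t$, then Lemma 2, (2.3) and the resolvent identity give

$$|g_kg_{k+1}|\le\tfrac14+C(t/\theta_k+\theta_k+\theta_{k+1})+C\delta_k/t .$$

Since also $|g_kg_{k+1}|\le1$, the number $-\log|g_kg_{k+1}|+C\log(1+\delta_k/t)$ is at least $\log4$ times the bracket in (2.5). Sum over $k$, noting that each $g_k$ occurs at most twice. ∎

THEOREM 1. *Let* $F$ *be linear and* $\kappa^{-1}I\le B_0\le\kappa I$. *Then* BFGS *and* DFP *satisfy*

$$\|x_n\|\le C^n\,\Pi_n\|x_0\|\qquad(n\ge1),$$

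*where* $C$ *depends only on* $\kappa$.

*Proof.* Since $\sigma_j(E_0)\le\kappa\sigma_j(K)$, we may let $\sigma_j$ denote $\sigma_j(E_0)$, and we may assume $\sigma_1>0$. Sums over $j$ run up to $2n+2$. We first show that

$$\sum_{k\le n}\theta_k\le C\sum_j\sigma_j.\tag{2.6}$$

After the compression in Lemma 3, step $k$ lowers the squared Hilbert–Schmidt norm of $E_k$ by at least $\theta_k^2$. Hence, for fixed $c>0$, at most $C\sum\sigma_j^2$ indices $k<n$ have $\max(\theta_k,\theta_{k+1})>c$. Their contribution, and that of $\theta_n\le\sigma_1$, satisfies (2.6). For the remaining indices the bracket in (2.5) exceeds $1/2$ when $t<c\theta_k$, provided $c$ is small. Integrating (2.5) over $0<t<\infty$ proves (2.6).

Now put $\tau=\tau_n$ and integrate (2.5) against $dt/t$ over $t>\tau$. We obtain

$$\sum_{k<n}\log^+\frac{\theta_k}\tau\le\sum_j\frac{(\log^+(\sigma_j/\tau))^2}{2\log2}+Cn+C\log^+\frac C\tau\,\sum_{k\le n}\theta_k .$$

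By comparison of a sum with an integral, the first term on the right is at most

$$\sum_{j}\sum_{i\ge0}\log^+(2^{-i}\sigma_j/\tau)=\log(\Pi_n/\tau^n).$$

The last term is $O(n)$ by (2.6). Indeed, $\sigma_j\log^+(C/\tau)\le C+C\log^+(\sigma_j/\tau)$, and $\sum_j\log_2^+(\sigma_j/\tau)<n$ by the definition of $\tau_n$. Thus $\theta_0\cdots\theta_{n-1}\le C^n\Pi_n$. Lemma 1 and $x_k=-B_ks_k$ finish the proof. ∎

Suppose that $\sigma_j=2^{-bj^\alpha}$ with $b,\alpha>0$. The number of $\tau_k$ exceeding $2^{-T}$ is then asymptotic to

$$\sum_j(T-bj^\alpha)_+\sim\frac{\alpha}{\alpha+1}\,b^{-1/\alpha}\,T^{1+1/\alpha}.\tag{2.7}$$

Inverting and summing gives $-\log_2\Pi_n\sim\gamma n^{\Phi(\alpha)}$, where

$$\Phi(\alpha)=\frac{2\alpha+1}{\alpha+1},\qquad\gamma=\frac{\alpha+1}{2\alpha+1}\Big(1+\frac1\alpha\Big)^{\alpha/(\alpha+1)}b^{1/(\alpha+1)}.$$

The positive fixed point of $\Phi$ is $\varphi=(1+\sqrt5)/2$.

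THEOREM 2. *Let* $F$ *satisfy the assumptions of this section, and let the* BFGS *or* DFP *iterates converge r-linearly to* $u=0$.

(i) *If* $\sum\sigma_j^p<\infty$ *with* $0<p<2$, *then* $\sum_k(\|x_{k+1}\|/\|x_k\|)^p<\infty$, *and* (1.1) *holds.*

(ii) *If* $\sigma_j=O(2^{-bj^\alpha})$ *with* $b>0$ *and* $0<\alpha<\varphi$, *then* $\log_2\|x_n\|\le-(\gamma-o(1))\,n^{\Phi(\alpha)}$.

(iii) *If* $\sigma_j=O(2^{-bj^\varphi})$ *with* $b>0$, *in particular if* $K=0$, *then* $\|x_n\|=O(\exp(-cn^\varphi))$ *for some* $c>0$.

*Proof.* Constants may now depend on the run. Dropping finitely many steps changes $K$ by an operator of finite rank. This preserves the hypotheses, with an arbitrarily small decrease of $b$. We may therefore assume (2.1), $\|s_k\|\asymp\|x_k\|$ and $\delta_k\le C\|x_k\|$.

In the Hilbert–Schmidt norm, $\|E_{k+1}\|_2\le(\|E_k\|_2^2-\theta_k^2)^{1/2}+C\delta_k$. Hence $\theta_k\to0$, and so $q_k=\|x_{k+1}\|/\|x_k\|\le C(\theta_k+\delta_k)$ tends to zero. Let $N(T)$ count the indices with $q_k>2^{-T}$. Apply (2.5) with $t$ a small multiple of $2^{-T}$ and let $n\to\infty$. For every $\varepsilon>0$ this gives

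$$(1-\varepsilon)N(T)\le\frac12\sum_j\log_2(1+C_\varepsilon4^T\sigma_j^2)+C\sum_k\log(1+C_\varepsilon2^T\|x_k\|)+C_\varepsilon.\tag{2.8}$$

(i) Multiply by $2^{-pT}$ and integrate over $T>0$. Using $\log(1+x)\le Cx^{p/2}$ in the second sum, we find

$$\sum q_k^p\le C\Big(1+\sum\sigma_j^p+\sum\|x_k\|^{p/2}\Big)<\infty .$$

The inequality of arithmetic and geometric means gives (1.1).

(ii) The first term on the right of (2.8) is at most $1+o(1)$ times (2.7). If $\|x_k\|=O(2^{-ck^\beta})$, the second is $O(T^{1+1/\beta})$. Inverting the bound on $N$ and summing, we may replace $\beta$ by $\Phi(\min(\alpha,\beta))$. Starting from $\beta=1$, finitely many repetitions give $\beta>\alpha$. The second term is then of lower order than (2.7), and the computation following (2.7) proves the claim.

(iii) For $1\le S\le T$ we have $\|x_k\|\le C2^{-S(k-N(S))_+}$. Therefore (2.8) and $1+1/\varphi=\varphi$ give

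$$N(T)\le C\big(T^\varphi+TN(S)+T^2/S\big).$$

Let $M(T)=\sup_{1\le S\le T}N(S)S^{-\varphi}$. Choose $S=T^{2-\varphi}/\Lambda$, where $C\Lambda^{-\varphi}\le1/2$. Since $1+\varphi(2-\varphi)=\varphi$, we get $N(T)T^{-\varphi}\le C(1+\Lambda)+M(T)/2$ for large $T$. Thus $M$ is bounded. The $k$th largest ratio is consequently $O(2^{-ck^{1/\varphi}})$, and multiplication gives (iii). ∎

The assumed linear convergence holds when $\|K\|$ and $\|x_0-u\|$ are small, by the standard local theory [1], [4].

## 3. Lower bounds for linear equations.

From now on constants are absolute. Consider a *state* $(E,s)$, where $E$ is self-adjoint of finite rank, $\|E\|\le1/2$ and $s\ne0$. Let $\mu$ be the spectral measure of $E$ at $\hat s$, and set

$$G(z)=\int\frac{d\mu(\xi)}{z-\xi},\qquad a=\int\xi\,d\mu(\xi),\qquad h=\int\frac{d\mu(\xi)}{1-\xi}.$$

Let $\rho$ be the spectral measure of $QEQ$ at the vector $QE\hat s$. The Schur complement formula reads

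$$\frac1{G(z)}=z-a-\int\frac{d\rho(\xi)}{z-\xi}.\tag{3.1}$$

Thus the atoms of $\rho$ are the zeros of $G$, with masses $1/|G'|$. There is one between any two consecutive atoms of $\mu$.

A *linear step*, that is, one with $y=s$, gives $E^+=QEQ$. It gives $s^+=(h-1)s+hQEs$ for BFGS and $s^+=(I+E^+)^{-1}Es$ for DFP. Its *ratio* $q=\|s^+\|/\|s\|$ and the new measure satisfy, respectively,

$$q^2\mu^+=(h-1)^2\delta_{\{0\}}+h^2\rho,\qquad q^2\mu^+=a^2\delta_{\{0\}}+(1+\xi)^{-2}\rho.\tag{3.2}$$

If $\mu$ has an atom of mass $p$ at $\xi$, write $G(z)=p/(z-\xi)+G_1(z)$. Any zero $z_0$ of $G$ then satisfies

$$z_0-\xi=-p/G_1(z_0),\qquad|G'(z_0)|=G_1(z_0)^2/p+|G_1'(z_0)|.\tag{3.3}$$

LEMMA 4. *Let* $\mu$ *have mass at least* $1/6$ *in* $[-\epsilon,\epsilon]$ *and its remaining mass in* $|\xi|\ge100\epsilon$. *Then*

$$\rho([-\epsilon,\epsilon])\le C\epsilon^2\,\mu(\{0<|\xi|\le\epsilon\}).$$

*Proof.* Define $G_*$ by moving the mass in $[-\epsilon,\epsilon]$ to the origin. Then $1/G_*$ is holomorphic on $|z|\le4\epsilon$. On the boundary circle, $|G|,|G_*|\ge c/\epsilon$ and $|G-G_*|\le C\mu(\{0<|\xi|\le\epsilon\})/\epsilon$. Integrate $1/G-1/G_*$ around it and use (3.1). ∎

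Equal masses at $0$ and at a small $\xi$ are mapped, approximately, to equal masses at $0$ and $\xi/2$. The next lemma makes several eigenvalues undergo this halving in turn. Let $m_1\le\dots\le m_r$ be positive integers with sum $n$. Set $\nu_j=(1+j/r)\nu$ and $\lambda_j=2^{m_j}\nu_j$, where $\nu>0$, and assume

$$\max(2^{-m_1},\lambda_r)\le\eta\le c_0n^{-6},\qquad0<\epsilon\le\eta\nu.\tag{3.4}$$

Here $c_0$ is a sufficiently small constant. We divide $n$ steps into *stages* of lengths $m_1,\dots,m_r$, and number the steps of each stage from $0$. The part of a measure in $[-\epsilon,\epsilon]$ is called its *low part*.

LEMMA 5. *There are numbers* $\pi_1=1/2$ *and* $0<\pi_j\le C\eta^2$ $(2\le j\le r)$ *with the following property. Let* $\mu^\omega$, $\omega\in\{0\}\times[-1,1]^{r-1}$, *be a weakly continuous family of finitely supported probability measures. Suppose that each consists of a low part and* $r$ *atoms, whose positions and masses are* $\lambda_j$ *and* $\pi_je^{\omega_j}$ *up to relative errors* $\eta$. *Then, for some* $\omega$, *the first* $n$ *linear steps from* $\mu^\omega$ *satisfy the following.*

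(a) *Step* $i$ *of stage* $j$ *has* $q\ge2^{-i-1}\lambda_j\ge\nu$ *and* $h-1\ge2\nu/3$.

(b) *Each of the* $n+1$ *measures has a low part of mass at least* $1/5$, *and exactly* $r$ *other atoms. These lie in* $[\nu/3,2\eta]$, *have mutual distances at least* $\nu/(3r)$, *and have masses at least* $\nu^{3n}$.

*Proof.* We first describe a model. At step $i$ of stage $j$, atom $j$ is *active*, with position $\bar\xi=2^{-i}\lambda_j$ and mass $1/2$. The origin has mass $1/2$. The exception is step $0$ of a stage $j\ge2$, where the origin and atom $j-1$, placed at $\nu_{j-1}$, have mass $1/4$ each. All other atoms are *light*: a *future* atom $l>j$ is at $\lambda_l$, and an *old* atom $l<j$ is at $\nu_l/2$.

Put $\bar q^2=\bar\xi^2/2$, except that $\bar q^2=\bar\xi^2$ in the last step of a stage $j<r$. In each step the model mass of a light atom at $\xi$ is multiplied by

$$R=(\bar q\,\bar G(\xi))^{-2},\qquad\bar G(z)=\frac1{2z}+\frac1{2(z-\bar\xi)}.$$

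For old atoms in step $0$ we use $\bar G(z)=1/(4z)+1/(4(z-\nu_{j-1}))$ instead. Define $\pi_l$ so that atom $l$ reaches mass $1/2$ at the start of stage $l$. After step $0$ of stage $j$, give atom $j-1$ the mass $\nu_{j-1}^2/\lambda_j^2$.

For a future atom $l$ we have $R\ge c/r^2$ in step $0$, $R\ge1$ in the other steps, and $R\ge c\lambda_l^2/\nu^2$ in the last two steps of each stage. Going backwards from stage $l$, we see that its mass is always at most $C\nu^2/\lambda_l^2\le C\eta^2$. For an old atom we have $c\nu^2\le R\le1$, except that the upper bound is $2$ in the very last step. Its mass therefore stays between $(c\nu^2)^n$ and $2\eta^2$.

Now run (3.2) from $\mu^\omega$ with one modification. After the last step of each stage $j<r$, multiply the mass of atom $j+1$ by the factor $e^{-\psi_{j+1}(\omega)}$ that makes it half of the total, and renormalize. Counting the low part as the origin, we claim that

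* the masses that are not light differ from the model by $O(n^2\eta)$;
* the $r$ positions have relative errors $O(n^3\eta)$;
* the light masses have relative errors $O(n^5\eta)$, once the factor $e^{\omega_l}$ is included for future atoms.

We argue by induction on the steps. The one-step estimates below use only weaker facts: the first two errors are at most $c/n$, and the light masses are within a factor $10$ of the model. These follow from the claim when $c_0$ is small.

Let $p$ and $\xi$ be the actual mass and position of the active atom, and put $G_0(z)=(1-p)/z+p/(z-\xi)$. Its zero is $(1-p)\xi$, and there $1/|G_0'|=p(1-p)\xi^2$. In step $0$ of a stage $j\ge2$, and for $|z|\le4\nu$, let $G_0$ instead be the function with two poles formed from the origin and atom $j-1$.

The zeros and poles of $G_0$ and the light atoms have relative distances at least $c/n$. Take small discs, of relative radius of order $1/n$, about these zeros and atoms. On each disc $G-G_0=O(\eta/|z|)$, after removal of the term of the central atom if there is one. On the discs about light atoms, $|G_0|\ge c/(n|z|)$.

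By Rouché's theorem and (3.3), $\rho$ has an atom of mass $1/|G_0'|$ at each zero of $G_0$. For each light atom of mass $p_l$ at $\xi_l$, it has an atom of mass $p_l/G_0(\xi_l)^2$ at $\xi_l$. All these positions and masses hold up to relative errors $O(n\eta)$. This accounts for $r$ atoms. By interlacing the others are low, and by Lemma 4 their total mass is $O(\eta^2\nu^2)$.

The bounds on the light masses also show that both $a$ and $h-1$ equal $p\xi(1+O(n\eta))$. In (3.2), the low part and the active atom therefore receive the masses $p^2\xi^2$ and $p(1-p)\xi^2$, with relative errors $O(n\eta)$. Within a stage this gives

$$p^+=1-p+O(n\eta),\qquad\xi^+=(1-p)\xi\,(1+O(n\eta)).$$

At a change of stage the modification halves both normalized masses. It also makes every stage start with $p=1/2+O(\eta)$, regardless of earlier errors. This proves the first assertion. Multiplying at most $n$ factors proves the second. Each multiplier $R$ is then reproduced with relative error $O(n^4\eta)$, which proves the third.

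In particular $\psi_l(\omega)=\omega_l+O(n^5\eta)$. Thus $\omega\mapsto\omega-\psi(\omega)$, with $\psi_1=0$, maps the parameter cube continuously into itself. By Brouwer's theorem $\psi(\omega)=0$ for some $\omega$. For this $\omega$ no modification takes place, and (a) and (b) follow. ∎

THEOREM 3. *Let* $1\ge\sigma_1\ge\sigma_2\ge\dots$ *tend to zero, and form* $\Pi_n$ *from this sequence. For either method and every* $n\ge1$, *there is a finite-dimensional linear problem with* $K\ge0$, $\sigma_j(K)\le\sigma_j$ *and* $x_0\ne0$ *such that*

$$\|x_n\|\ge(2n)^{-Cn}\,\Pi_n\|x_0\|.$$

*Proof.* We may assume $\sigma_1>0$. Put $\tau=\tau_n$ and write $\Pi_n=\prod_j\prod_{0\le i<n_j}2^{-i}\sigma_j$, where $n_1\ge n_2\ge\cdots$ and $\sum n_j=n$. If $n_j>0$, then $2^{n_j-1}\tau\le\sigma_j\le2^{n_j}\tau$. Hence

$$\Pi_n\le(2\tau)^n\,2^{\sum n_j(n_j-1)/2}.$$

Let $m=O(\log2n)$ be the least positive integer with $2^{-m}\le c_0(n+m)^{-6}$. Let $r$ be the least index with $\sum_{j\le r}(n_j+m)\ge n$. Set $m_j=n_j+m$ for $j<r$, and $m_r=\max(m,\,n-\sum_{j<r}m_j)$. Then $n\le\sum m_j\le n+m$, and $(m_j)$ weakly majorizes $(n_j)$.

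Apply Lemma 5 to these lengths in increasing order, with $\eta=2^{-m}$, $\nu=4^{-m-1}\tau$, and the low part at the origin. The eigenvalue of $E_0$ belonging to the length $m_j$ is at most $\eta\sigma_j$, so $\sigma_j(K)\le\sigma_j$. Multiplying the first $n$ bounds in (a) gives

$$\|s_n\|/\|s_0\|\ge\nu^n\,2^{\sum m_j(m_j-1)/2-m^2}\ge2^{-(2m+3)n-m^2}\,\Pi_n .$$

Since $\|x_k\|\asymp\|s_k\|$, the theorem follows. ∎

For $\sigma_j=2^{-bj^\alpha}$, Theorems 1 and 3 show that the worst relative error over linear problems with $K\ge0$ and $\sigma_j(K)\le\sigma_j$ is $2^{-(\gamma+o(1))n^{\Phi(\alpha)}}$. For $\alpha=1$ the exponent is asymptotic to $-\frac23\sqrt{2b}\,n^{3/2}$.

## 4. A lower bound for nonlinear equations.

In this section the method is BFGS and $H=\ell^2$. We shall use the nonlinearity to create small eigenvalues, on which Lemma 5 is then run. Call a sequence of states *admissible* if $E_0=0$, $\|s_0\|$ is at most a sufficiently small absolute constant, and

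$$E_{k+1}=Q_kE_kQ_k+\Delta_k,\qquad s_{k+1}=(E_k-E_{k+1})(I-E_k)^{-1}s_k,\tag{4.1}$$

where $\Delta_k$ is self-adjoint, $Q_k\Delta_kQ_k=0$ and $\|\Delta_k\|\le\|s_k\|$. The choice $\Delta_k=0$ is the linear step. By induction, $\|E_k\|\le2\|s_0\|$ and $\|s_{k+1}\|\le\|s_k\|/10$.

LEMMA 6. *Every infinite admissible sequence is generated by* BFGS, *with* $B_0=I$, *on a uniformly convex functional* $f$ *that has a Lipschitz Hessian, minimizer* $0$, *and* $f''(0)=I$. *Moreover* $\|x_k\|\asymp\|s_k\|$.

*Proof.* Put $x_k=-\sum_{j\ge k}s_j$, $v_k=-(I-E_k)^{-1}s_k$ and $y_k=v_{k+1}-v_k$. Then (4.1) gives $(I-E_{k+1})y_k=s_k$, and hence $\|y_k-s_k\|\le2\|s_k\|^2$. Since $\langle s_k,y_k\rangle>0$, a self-adjoint operator is determined by its compression to $s_k^\perp$ and its value at $y_k$. So $I-E_{k+1}$ is the BFGS update of $I-E_k$. Summation also gives $\|v_k-x_k\|\le C\|x_k\|^2$.

Take a smooth function $\phi$, supported in $(1/2,2)$ and equal to one near $1$, and define

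$$f(x)=\tfrac12\|x\|^2+\sum_k\langle v_k-x_k,x\rangle\,\phi(\|x\|/\|x_k\|).$$

The terms of the sum have disjoint supports, second derivatives $O(\|x_k\|)$, and uniformly bounded third derivatives. Thus $f$ has the stated properties, and $\nabla f(x_k)=v_k$. ∎

The next lemma detaches small eigenvalues from the iteration.

LEMMA 7. *Let* $(E,s)$ *be a state with* $\tilde a=h-1>0$. *Let* $W\perp s$ *be a finite-dimensional invariant subspace of* $E^\circ=QEQ$, *with orthogonal projection* $P_W$, *and put* $\chi=hP_WE\hat s$. *Suppose that* $\|E^\circ|_W\|\le\tilde a/24$ *and* $\|\chi\|\le\tilde a/2$. *Then there is* $z\in W$, *with* $\|z\|\le2\|\chi\|/\tilde a$, *such that*

$$E^+=(I-\hat sz^T)E^\circ(I-z\hat s^T)$$

*defines a step* (4.1) *with* $Q\Delta Q=0$ *and* $\|\Delta\|\le\|\chi\|$, *and the component of* $s^+$ *in* $\mathbb Rs\oplus W$ *is a multiple of the null vector* $\hat s+z$ *of* $E^+$.

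*Proof.* For $\|z\|\le1$, the operator $\Delta=E^+-E^\circ$ satisfies $Q\Delta Q=0$ and $\|\Delta\|\le\tilde a\|z\|/8$. Put $v=\Delta(I-E)^{-1}\hat s$, so that $\|v\|\le\tilde a\|z\|/4$. The component in question is $\|s\|(\tilde a\hat s+\chi-v)$. We therefore need

$$z=(\chi-P_Wv)/(\tilde a-\langle v,\hat s\rangle).$$

The right-hand side maps the ball of radius $2\|\chi\|/\tilde a$ in $W$ continuously into itself, so it has a fixed point. ∎

After this step, $(\mathbb Rs\oplus W)\cap(\hat s+z)^\perp$ is invariant under $E^+$ and orthogonal to $s^+$. Linear steps leave it untouched. If $W$ is an eigenline, the detached eigenvalue is the original one multiplied by $1+\|z\|^2$.

Next we show that the iteration cannot converge very fast while a large eigenvalue remains attached.

LEMMA 8. *Consider linear steps from a state* $(E_0,s_0)$ *in a finite-dimensional space. Suppose that every unit vector has the form* $\sum_jc_jE_0^j\hat s_0$ *with* $\sum|c_j|\le Z$. *Then, whenever* $s_0,\dots,s_N\ne0$,

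$$\|E_N\|^{N+1}\|s_0\|\le3^{N+1}Z\,\|s_{N+1}\|.$$

*Proof.* Put $\Gamma_k=E_NE_{N-1}\cdots E_k$ and $\gamma_k=\sup_{j\ge0}\|\Gamma_kE_k^js_k\|$. By induction on $j$,

$$Q_kE_k^{j+1}s_k=\sum_{i=0}^j\langle E_k^{j-i}\hat s_k,\hat s_k\rangle\,E_{k+1}^iQ_kE_ks_k .$$

For $k<N$ we have $\Gamma_{k+1}=\Gamma_{k+1}Q_k$. Also $Q_kE_ks_k=Q_ks_{k+1}/h$, with $h\ge2/3$. As $\|E_k\|\le1/2$, it follows that $\gamma_k\le3\gamma_{k+1}$. Moreover $\gamma_N\le\|E_Ns_N\|\le3\|s_{N+1}\|$. Hence $\|\Gamma_0\|\,\|s_0\|\le3^{N+1}Z\|s_{N+1}\|$.

Choose a unit vector $z_{N+1}$ with $\|E_Nz_{N+1}\|=\|E_N\|$, and put $z_k=E_kz_{k+1}$. For $k<N$ we have $Q_kz_{k+1}=z_{k+1}$, so

$$\|z_{k+1}\|^2=\langle Q_kz_{k+2},z_k\rangle\le\|z_{k+2}\|\,\|z_k\|.$$

Therefore $\|\Gamma_0\|\ge\|z_0\|\ge\|E_N\|^{N+1}$. ∎

For integers $1\le r\le T$, with $T$ large, we use Lemma 5 with

$$m_j=T,\qquad n=rT,\qquad\nu=4^{-T},\qquad\eta=2^{-T/2},\qquad\epsilon=\nu^{22}.\tag{4.2}$$

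Then $\lambda_j=(1+j/r)2^{-T}$, and (3.4) holds. A state is *ready for* $(r,T)$ if $\|s\|\ge\nu^{7n}$ and the next $n$ linear steps satisfy (a) and (b).

LEMMA 9. *Let an admissible sequence end at* $(E,s)$, *with* $\|s\|\ge\varrho:=\nu^{n/2}$. *Suppose that* $E$ *has orthogonal finite-dimensional invariant subspaces* $V\ni s$ *and* $W$, *that* $\|E|_V\|\le\epsilon/2$, *and that the eigenvalues of* $E|_W$ *are* $\lambda_1,\dots,\lambda_r$ *up to relative errors* $\eta/2$. *If* $T$ *is large, the sequence can be continued admissibly to a state ready for* $(r,T)$.

*Proof.* In this proof $\lambda_j$ denotes the actual eigenvalue, and the current state has index $0$.

We first choose a comparison sequence $\bar s_k$ in $V$. Linear steps there have ratios $O(\epsilon)$, which are less than $\lambda_1^2$. Let $\ell$ be the first index with $\|\bar s_\ell\|\le\varrho^3\lambda_1^\ell$. From $\varrho^3\lambda_1^{\ell-1}<\|\bar s_{\ell-1}\|\le\lambda_1^{2(\ell-1)}$ we get $\ell=O(n)$ and $\|\bar s_{\ell-1}\|\ge\varrho^6$.

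If $\|\bar s_\ell\|\ge\varrho^{14}$, put $\beta=0$. Otherwise perform the first $\ell-1$ steps and give the state reached the index $0$. Then put $\ell=1$ and $\beta=\varrho^7$, and define $\bar s_1$ by $\Delta_0=\beta\hat s_0\hat s_0^T$. The linear ratio was less than $\varrho^8$, so the new ratio lies between $\beta/2$ and $2\beta$. In both cases

$$\varrho^{14}\le\|\bar s_\ell\|\le2\varrho\lambda_1^{\ell-1}\|s_0\|^2 .$$

For $\omega$ as in Lemma 5, let $w\in W$ have the following coordinates in an orthonormal eigenbasis:

$$w_j=(2\pi_je^{\omega_j})^{1/2}\,\lambda_j^{1-\ell}\,\|\bar s_\ell\|/\|s_0\|.$$

Take $\Delta_0=\beta\hat s_0\hat s_0^T+\hat s_0w^T+w\hat s_0^T$, followed by $\ell-1$ linear steps. This is admissible, since $\|\Delta_0\|\le C\varrho\|s_0\|$.

We use the unnormalized spectral measures at $s_k$ and $\bar s_k$. To a measure $\mu$ associate the function $U(z)=\int z(z-\xi)^{-1}d\mu(\xi)$. Let $D_k$ be the maximum, on $|z|=4\epsilon$, of the modulus of the difference between the functions of the low part and of the comparison measure. Let $M_k$ be the mass outside the low part. We claim that, for $1\le k\le\ell$, this mass consists of $r$ atoms with positions and masses

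$$\lambda_j\qquad\text{and}\qquad2\pi_je^{\omega_j}\|\bar s_\ell\|^2\lambda_j^{2(k-\ell)},\tag{4.3}$$

up to relative errors $O(k^2\nu^{21})$, and that $D_k\le C\nu^{21}M_k$.

For $k=1$ the two sequences differ only in $\mathbb R\hat s_0\oplus W$. There $E_1$ is the matrix $\operatorname{diag}(\lambda_j)$ bordered by $w$, with corner entry $\beta$. The vector $s_1/\|s_0\|$ has components $(e,-hw)$, where $e=O(\epsilon)$ is the comparison value. The eigenvalues solve $z-\beta=\sum w_j^2/(z-\lambda_j)$, and the mass at such a $z$ is

$$\|s_0\|^2\,\frac{(e-h(z-\beta))^2}{1+\sum w_j^2/(z-\lambda_j)^2}.$$

By (3.3), applied to this equation, the root near $\lambda_j$ is $\lambda_j+O(w_j^2/\lambda_j)$ and has mass $\|s_0\|^2w_j^2(1+O(\nu^{21}))$. The remaining root is $\beta+O(\|w\|^2/\lambda_1)$ and has mass $\|s_0\|^2(e^2+O(\epsilon\|w\|^2/\lambda_1))$. This proves the claim for $k=1$.

Assume the claim for some $k<\ell$. Since $\|\bar s_\ell\|\le(C\epsilon)^{\ell-k}\|\bar s_k\|$, we have $D_k\le M_k\le\epsilon\|\bar s_k\|^2$. Near each $\lambda_j$, the function $G_1$ in (3.3) is thus $z^{-1}(1+O(\nu^{21}))$. This gives (4.3) at index $k+1$.

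For a measure of total mass $S$, formulas (3.1) and (3.2) become

$$U^+=S\big[(h-1)^2+h^2(z^2-az-Sz^2/U)\big].$$

The number $S$, and the function $U$ on the circle, differ from their comparison values by $O(M_k)$. The numbers $a$ and $h-1$ are $O(\epsilon)$ and differ from their comparison values by $O(M_k/S)$. Also $|U|\ge S/2$ on the circle. Hence $U^+$ differs from its comparison value by $O(\epsilon M_k)$. The $r$ atoms contribute $O(\epsilon M_{k+1}/\lambda_1)$ to $U^+$. Since $M_{k+1}\ge\lambda_1^2M_k/2$, we obtain $D_{k+1}\le C\nu^{21}M_{k+1}$. The claim is proved.

At $k=\ell$ the low part has mass $\|\bar s_\ell\|^2(1+O(\nu^{21}))$, by the maximum principle at infinity. So the normalized measures satisfy the hypotheses of Lemma 5, and $\|s_\ell\|\ge\varrho^{14}=\nu^{7n}$. Choose $\omega$ by that lemma. ∎

THEOREM 4. *There is a uniformly convex functional* $f$ *on* $\ell^2$, *with Lipschitz Hessian and minimizer* $0$, *and there is a starting point from which* BFGS *with* $B_0=f''(0)$ *converges q-linearly and satisfies*

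$$\|x_k\|\ge\exp(-Ck^\varphi)\qquad\text{for infinitely many }k.$$

*Proof.* We begin with a state ready for $(1,T)$, with $T$ large. Take orthonormal vectors $e_1,e_2$, and let $t>0$ solve $t^3+2t=1$. Put

$$s_0=2^{-T/2}e_1,\qquad\Delta_0=-\lambda_1(t+1/t)\,(te_1e_1^T+e_1e_2^T+e_2e_1^T),$$

and let the next step be linear. Direct computation shows that $E_2$ has the single nonzero eigenvalue $\lambda_1$, with spectral mass $1/2+O(\lambda_1)$, and that $\|s_2\|\ge c2^{-5T/2}$. By Lemma 5 this state is ready.

We now show how to pass from a state ready for $(r,T)$ to one ready for

$$r'=\lfloor rT/5\rfloor,\qquad T'=40rT^2.\tag{4.4}$$

Primes refer to (4.2) for the new pair. In particular $\eta'=\nu^{10n}$. Choose $r'$ orthonormal vectors orthogonal to $s$ and to the range of $E$. We work in the sum of their span and the cyclic subspace of $(E,s)$.

*Size of the perturbations.* We perturb the next $n$ linear steps by operators $\Delta_k$ of norm $O(\nu^{10n})$. Let $d_k$ be the distance between the perturbed and unperturbed operators, plus the relative distance between the steps. By (4.1) and (a),

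$$d_{k+1}\le C(d_k+\|\Delta_k\|)/\nu,$$

so $d_k\le\nu^{8n}$ throughout. Thus $\|s_k\|\ge\nu^{8n}/2$, and the perturbations are admissible. The $r$ eigenvalues in (b), which we call *large*, are simple and have gaps at least $\nu/(3r)$. Hence the bounds in (a) and (b) persist with slightly smaller constants. In particular $h-1\ge\nu/2$, and the low mass is at least $1/6$.

*Detaching the low part.* The first $\lceil n/2\rceil$ steps are linear. By Lemma 4, each multiplies the mass in $0<|\xi|\le\epsilon$ by at most $C\epsilon^2/\nu^2\le\nu^{40}$. In the following step apply Lemma 7, taking for $W$ the spectral subspace of $QEQ$ for $[-\epsilon,\epsilon]$ in the part of the cyclic subspace orthogonal to $s$. Here $\|\chi\|\le\nu^{10n}$. Afterwards $s$ lies in an invariant subspace $V$ of dimension $r+1$, on which the eigenvalues of $E$ are zero and the large ones.

*Creating eigenvalues.* Let $w$ be an unused one of the $r'$ chosen vectors, and take $\Delta=\delta(\hat sw^T+w\hat s^T)$ with $0<\delta\le\nu^{10n}$. With $\tilde a=h-1$ we have

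$$s^+/\|s\|=\tilde a\hat s-h\delta w+hQE\hat s .$$

The new function $G$ is therefore proportional to

$$\frac{(\tilde a^2+h^2\delta^2)z-2\tilde ah\delta^2}{z^2-\delta^2}+h^2\int\frac{d\rho(\xi)}{z-\xi}.$$

The previous measure had an atom at zero, so (3.1) gives $\int d\rho(\xi)/\xi=a$. For $|z|\le\delta$ the second term is thus $-h^2a(1+O(\delta/\nu))$. Also $\tilde a=a(1+O(\eta))$ and $h=1+O(\eta)$. It follows that the unique zero in $(-\delta,\delta)$ is $(1+O(\eta))\delta^2/a$. By continuity, we can choose $\delta\le\nu^{10n}$ to make it equal to any prescribed $\lambda_j'$.

This zero is an eigenvalue of the compression $QEQ$ in the next step. Detach it by Lemma 7. Lemma 4, with $\delta$ in place of $\epsilon$, gives $\|\chi\|\le C\delta$. The detached eigenvalue is therefore $\lambda_j'(1+O(\delta^2/\nu^2))$, with relative error below $\eta'/2$. The iteration again lies in a space $V$ of the above form. We repeat these two steps for $j=1,\dots,r'$, which is possible because $2r'\le n/2-2$. The rest of the $n$ steps are linear.

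*Reducing the large eigenvalues.* Continue with linear steps in $V$, indexed from $0$. By (b) and Lagrange interpolation, Lemma 8 applies with

$$Z\le C(r+1)\nu^{-3n/2}(Cr/\nu)^r\le2^{T'}.$$

As long as $\|E_N|_V\|>\epsilon'/2=2^{-44T'-1}$, Lemma 8 and Theorem 1 (for rank $r$) give

$$2^{-CT'(N+1)}\le\|s_{N+1}\|/\|s_0\|\le C^{N+1}2^{-(N+1)^2/(2r)}.$$

Hence $N+1\le CrT'$. At the first index where $\|E|_V\|\le\epsilon'/2$, we therefore have

$$\|s\|\ge2^{-CrT'^2}\ge2^{-r'T'^2}=(\nu')^{n'/2}.$$

Lemma 9, with $W$ spanned by the newly detached eigenvectors, now gives a state ready for $(r',T')$.

Repeating this passage produces an infinite admissible sequence. By (4.4),

$$\log T'-\varphi\log r'=(2-\varphi)(\log T-\varphi\log r)+O(1).$$

Since $0<2-\varphi<1$, we have $T\asymp r^\varphi$ along the construction. Hence $T\asymp n^{1/\varphi}$ and $nT\asymp n^\varphi$. At the end of each block of $n$ perturbed steps, the overall index $k$ is at least $n$, and

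$$\|s_k\|\ge\nu^{8n}/2=2^{-16nT-1}\ge\exp(-Ck^\varphi).$$

Lemma 6 completes the proof. ∎

Thus, for BFGS, the exponent in Theorem 2(iii) cannot be increased. We have not determined the best constant $c$ there, nor proved Theorem 4 for DFP.
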